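\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}

\title{Data Reconstruction from Random Feature Models with Many Outputs:\\ Sharp Threshold and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how wide a random feature model with $k$ outputs must be before its weights reveal its $n$ training inputs, each having $d$ degrees of freedom. For $k\le n$ and the usual smooth activations, the threshold is $p^*=n+\lceil nd/k\rceil$ features, and it is exact to within one feature. For generic data and labels, the weights of a wider model determine all of the inputs up to order and sign, while those of a narrower model determine none of them exactly. The gap between fitting the labels and revealing the inputs therefore shrinks by the factor $k$. For ReLU features and $k\ge2$, we prove exact recovery from $O(p^*\log d)$ features. We also bound the error of reconstructing each input from perturbed weights, at widths within polylogarithmic factors of $p^*$. Finally, we show that the span of the training features identifies the whole training set, with Lipschitz stability, from $O((n+d)\log d)$ features. The previous guarantee for the span required $p\gg nd$ features. The results concern the information in the weights, and not the running time of an attack.
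\end{abstract}

\section{Introduction}

Trained weights can hold enough information to rebuild the training inputs \cite{haim,buzaglo,loo}. Random feature models \cite{rr} are the simplest nonlinear setting in which to ask how large a model must be for this to happen.

Let $X=[x_1,\dots,x_n]$ be training inputs on the unit sphere $\Sd\subset\R^{d+1}$, with labels $y_i\in\R^k$ forming the rows of $Y\in\R^{n\times k}$. Let $W\in\R^{p\times(d+1)}$ have independent standard Gaussian rows $w_j$. For an activation $\sigma$, put
$$\varphi(x)=\sigma(Wx)\in\R^p,\qquad \Phi=\Phi(X)=[\varphi(x_1),\dots,\varphi(x_n)],\qquad K=p^{-1}\Phi^T\Phi .$$
The model is $x\mapsto p^{-1}\Theta^T\varphi(x)$ with $\Theta\in\R^{p\times k}$. Gradient descent from zero, with or without weight decay, produces weights of the form
\begin{equation}\label{eq:weights}
\Theta=\Phi A=\sum_{i=1}^n\varphi(x_i)\,a_i^T,
\end{equation}
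where the $a_i\in\R^k$ are the rows of a matrix $A$. For ridge regression, $A=(K+\lambda I)^{-1}Y$, and $\lambda=0$ gives the minimum norm interpolator. An attacker who knows $W$, $\Theta$ and $n$, but not the labels, can search for $\hat X\in(\Sd)^n$ such that $\Theta=\Phi(\hat X)\hat A$ for some $\hat A$. We call such an $\hat X$ \emph{consistent}.

About $n$ features suffice to fit the labels. Iurada, Bombari, Tommasi and Mondelli \cite{iurada} proposed a \emph{law of data reconstruction}, by which the inputs become recoverable at a second threshold of about $nd$ parameters. They proved that for $p\gg nd$ the span of $\varphi(x_1),\dots,\varphi(x_n)$ identifies individual inputs. They also found experimentally that searching for a consistent $\hat X$ recovers the training set.

This leaves two questions open. Most models have many outputs, and experiments indicate that more classes make reconstruction easier \cite{buzaglo}. What is the threshold for a model with $k$ outputs? And are $nd$ features needed when the whole span is known, as it is when $A$ has rank $n$? We show that the threshold is $n+nd/k$, and that about $n+d$ features suffice for the span.

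\subsection{Some Related Work}
Reconstruction at infinite width was analyzed in \cite{loo}, and finite-width guarantees for random feature models were given in \cite{tansley}. Identifiability from the stationarity conditions of trained networks was studied in \cite{shen,decay}. In \cite{wang}, inputs are recovered from a gradient through Hermite moment tensors, a method that also appears in the learning of shallow networks \cite{janzamin}. Our estimator in Section \ref{sec:moment} uses such moments. The attacks in \cite{spear,dager} exploit the fact that a gradient with many columns reveals the span of the inputs to a layer.

Equation \eqref{eq:weights} is also the model of $n$ sources observed by $p$ sensors over $k$ snapshots. The span test of Section \ref{sec:span} is the MUSIC method \cite{schmidt}, and parameter counts like the one in Section \ref{sec:count} are classical in that field \cite{wax,hochwald}. For finite dictionaries with independent entries, the benefit of several measurement vectors was quantified in \cite{jin}. Here the dictionary is continuous, and all of it is generated by the same $p$ random vectors.

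With one output, adding a generic feature removes one dimension from the set of solutions. This is the principle behind \cite{sontag,amir}. It does not show that a feature with $k$ outputs removes $k$ dimensions. For polynomial maps that question concerns Grassmann secant varieties, and the answer can be negative \cite{ballico}.

\subsection{Our Contributions}
\begin{itemize}
\item We locate the reconstruction threshold to within one feature, for every $n$, every $d\ge2$ and every $k\le n$ (Theorem \ref{thm:main}). The result covers softplus, GELU, SiLU, tanh, sigmoid and cosine activations. The new content is the case $k\ge2$.
\item We reduce the width needed to identify the inputs from their span from $p\gg nd$ in \cite{iurada} to $p\ge C(n+d)\log d$ (Theorem \ref{thm:span}). Every input is recovered exactly, $n$ may be any power of $d$, and the error is linear in a perturbation of the span.
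\item We bound the error for each input when only perturbed weights are available (Theorem \ref{thm:moment}). For ridge regression with noisy labels, the rate is $\sqrt{p^*/p}$ up to logarithms. To our knowledge, earlier guarantees for this model show no such gain from the number of outputs.
\item For ReLU features and $k\ge2$, we prove that consistency alone determines the training set when $p\ge Cp^*\log d$ (Theorem \ref{thm:relu}).
\end{itemize}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and operator norms, and $\circ$ for the entrywise product. The distance up to sign is $\rho(x,z)=\min\{\|x-z\|,\|x+z\|\}$. We write $\hat X\simeq X$ if the two lists agree up to order and signs. The standard Gaussian measure is $\gamma$, the orthonormal Hermite polynomials are $H_\ell$, and the Hermite coefficients of $\sigma$ are $\mu_\ell$. For unit vectors $x,z$ and $w\sim\gamma$,
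\begin{equation}\label{eq:hermite}
\E\, H_\ell(\ip wx)H_{\ell'}(\ip wz)=\mathbf 1\{\ell=\ell'\}\,\ip xz^\ell .
\end{equation}
Throughout, $d\ge2$ and $k\le n$. Nothing is lost by the latter condition, because consistency depends only on the range of $\Theta$, which has dimension at most $n$.

\section{Predicted Behavior}\label{sec:count}

Equation \eqref{eq:weights} consists of $pk$ equations in $nd+nk$ unknowns. There are at least as many equations as unknowns exactly when
$$p\ge p^*:=n+\Big\lceil \frac{nd}{k}\Big\rceil .$$
The first $n$ features account for the unknown labels, and each further feature should then reveal $k$ coordinates of the data. For $n=1000$ and $d=3072$, the count gives the following widths.
\begin{center}
\begin{tabular}{c|cccc}
$k$ & $1$ & $10$ & $100$ & $1000$\\ \hline
$p^*$ & $3{,}073{,}000$ & $308{,}200$ & $31{,}720$ & $4{,}072$
\end{tabular}
\end{center}
The count is only a prediction. The $k$ equations in one row share the vector $w_j$, so they need not be independent of the other rows. The count also says nothing about distant solutions or about noise.

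\section{The Reconstruction Threshold and Its Consequences}

\subsection{Main Result}

\begin{assumption}\label{as:analytic}
The activation $\sigma$ is real analytic on $\R$ and is not a polynomial. In addition, at least one of the following holds:
\begin{itemize}
\item[(i)] $k$ divides $n$;
\item[(ii)] $\sigma'(t)\to0$ as $t\to-\infty$ and $\sigma'(t)\to1$ as $t\to+\infty$;
\item[(iii)] $\sigma$ is bounded and is a rational function of $e^{\omega t}$, for some real or purely imaginary $\omega\neq0$.
\end{itemize}
\end{assumption}

Softplus, GELU and SiLU satisfy (ii). Tanh, sigmoid and cosine satisfy (iii).

\begin{theorem}[\textbf{Reconstruction in Three Regimes}]\label{thm:main}
Let Assumption \ref{as:analytic} hold and let $\Theta=\Phi(X)A$. The following statements hold for almost every $(W,X,A)$.
\begin{itemize}
\item[(a)] (\textbf{Below the Threshold $p<p^*$}) For each $i\in[n]$, there is a smooth curve of consistent $\hat X$ through $X$ along which $\hat x_i$ is not constant.
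\item[(b)] (\textbf{Above the Threshold $p>p^*$}) Every consistent $\hat X$ satisfies $\hat X\simeq X$.
\item[(c)] (\textbf{At the Threshold $p=p^*$}) There are at most countably many consistent $\hat X$.
\end{itemize}
\end{theorem}
Section \ref{sec:proofmain} contains the proof.

For ridge regression with $\lambda>0$, or with $\lambda=0$ and $p\ge n$, the map $Y\mapsto A$ is a linear bijection for almost every $(W,X)$. The theorem therefore holds for almost every $(W,X,Y)$. In Part (a), training on $\hat X$ with the labels $\hat Y=(K(\hat X)+\lambda I)\hat A$ gives exactly the same weights, so no attack can tell these datasets apart. In Part (b), the candidates are unrestricted. They need not be separated, and their coefficients need not be bounded.

\begin{remark}
The sign ambiguity is unavoidable when $\sigma$ is even or odd. It disappears if the data lie in a known open hemisphere, as images with nonnegative pixels do.
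\end{remark}

\begin{remark}
The roles of inputs and features can be exchanged. Row $j$ of $\Theta$ is the value at $w_j$ of the network $w\mapsto\sum_i a_i\sigma(\ip w{x_i})$. Hence $p^*+1$ generic input-output pairs determine, up to order and sign, the hidden weights of a generic network with $n$ unit-norm neurons and $k$ outputs. With $p^*-1$ pairs they are not determined.
\end{remark}

\section{Reconstruction Error using Conditioning}\label{sec:stable}

Theorem \ref{thm:main} is not quantitative, and it excludes ReLU. Both issues can be addressed when $p$ exceeds the threshold by logarithmic factors, because the relevant feature matrices are then well conditioned.

\subsection{Set-up}

\begin{assumption}\label{as:lip}
The activation $\sigma$ is Lipschitz and not affine. For a fixed $\alpha\ge1$ we have $n\le p\le d^\alpha$. The inputs are independent of $W$ and satisfy $|\ip{x_i}{x_l}|\le d^{-1/4}$ for $i\ne l$.
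\end{assumption}

Independent uniform inputs satisfy the last condition with probability at least $1-n^2e^{-\sqrt d/2}$. Under Assumption \ref{as:lip}, the letters $c$ and $C$ denote positive constants that depend only on $\sigma$ and $\alpha$, and we assume $d\ge C$. Put $m=\lceil8\alpha\rceil$. For every $i$ and every $z\in\Sd$,
\begin{equation}\label{eq:coh}
\sum_{l\ne i}|\ip{x_i}{x_l}|^m\le d^{-\alpha},\qquad \sum_{l}\ip{x_l}{z}^{2m}\le2 .
\end{equation}
The second inequality follows from the first, which bounds the norm of the Gram matrix of the tensors $x_l^{\otimes m}$ by $2$.

\subsection{Full Rank Regime, Span Test}\label{sec:span}

Let $P$ be the orthogonal projector onto $\range\Phi$. When $A$ has rank $n$, it is also the projector onto $\range\Theta$.

\begin{theorem}[\textbf{Reconstruction from the Span}]\label{thm:span}
Let Assumption \ref{as:lip} hold and let $p\ge C(n+d)\log d$. With probability at least $1-Cd^{-2}$,
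\begin{equation}\label{eq:span}
\|(I-P)\varphi(z)\|\ge c\sqrt p\,\min_i\rho(z,x_i)\qquad\text{for all }z\in\Sd,
\end{equation}
and the following statements hold.
\begin{itemize}
\item[(a)] If $\hat X\in(\Sd)^n$ and $\range\Phi(X)\subset\range\Phi(\hat X)$, then $\hat X\simeq X$. If neither the even nor the odd part of $\sigma$ is affine, the signs agree as well.
\item[(b)] If $\|\tilde P-P\|\le\eta$, then the set $\{z:\|(I-\tilde P)\varphi(z)\|\le\eta\|\varphi(z)\|\}$ contains every $x_i$, and each of its points satisfies $\min_i\rho(z,x_i)\le C\eta$.
\end{itemize}
\end{theorem}

For activations that are also analytic, Theorem \ref{thm:main}(a) with $k=n$ shows that this width is optimal up to a factor of order $\log d$.

\subsection{General Regime, Moment Matching}\label{sec:moment}

Suppose that the attacker sees $\Theta+E$, where the perturbation $E$ may depend on everything else. Let $\ell\ge3m$ be the smallest index with $\mu_\ell\neq0$. Let $h(t)=H_\ell(\bar t)/\mu_\ell$, where $\bar t$ is $t$ clipped to $[-\log d,\log d]$. Define
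$$g(z)=p^{-1}(\Theta+E)^Th(Wz)\in\R^k .$$
Among all $\hat A\in\R^{n\times k}$ and all $\hat X\in(\Sd)^n$ with $|\ip{\hat x_j}{\hat x_l}|\le d^{-1/4}$ for $j\ne l$, choose a minimizer of
\begin{equation}\label{eq:est}
\sup_{z\in\Sd}\Big\|g(z)-\sum_{j=1}^n\ip{\hat x_j}{z}^\ell\,\hat a_j\Big\| .
\end{equation}
A minimizer exists, since taking $z=\hat x_j$ and using \eqref{eq:coh} shows that the objective is coercive in $\hat A$.

\begin{theorem}[\textbf{Reconstruction from Perturbed Weights}]\label{thm:moment}
Let Assumption \ref{as:lip} hold, let $p\ge C(n+d)\log d$, and let $\hat X$ be obtained from \eqref{eq:est}. Each statement below holds with probability at least $1-Cd^{-2}$.
\begin{itemize}
\item[(a)] (\textbf{Arbitrary Coefficients}) For all $A$, all $E$ and all $i\in[n]$,
$$\|a_i\|\,\min_j\rho(\hat x_j,x_i)\le(\log d)^C\left(\frac{\|\Theta\|}{\sqrt p}\sqrt{\frac{n+d}{p}}+\frac{\|E\|}{\sqrt p}\right).$$
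\item[(b)] (\textbf{Ridge Regression with Noisy Labels}) Let $f^*(x)=\E_w[\sigma(\ip wx)\chi(w)]$, where $\chi$ takes values in $\R^k$ and $\E\chi\chi^T\preceq I$. Let $y_i$ be $f^*(x_i)$ plus independent $\mathcal N(0,I/k)$ noise, and let $A=(K+\lambda I)^{-1}Y$ with $\lambda\in[0,1]$. Then for all $E$ and all $i\in[n]$,
$$\|a_i\|\,\min_j\rho(\hat x_j,x_i)\le(\log d)^C\left(\sqrt{\frac{p^*}{p}}+\frac{\|E\|}{\sqrt p}\right).$$
If $k\ge(\alpha+2)\log d$, then also $\|a_i\|\ge c$ for all $i$.
\end{itemize}
\end{theorem}

The factor $\|a_i\|$ cannot be removed, because an input with $a_i=0$ leaves no trace in $\Theta$. When all of the errors are below $1/2$, distinct inputs are matched to distinct points of $\hat X$.

\begin{remark}
For ridge regression with arbitrary labels and $\lambda\in[0,1]$, the proof gives $\|\Theta\|\le C\sqrt p\,\|Y\|$. It also shows that $\|a_i\|$ is at least a constant times the leave-one-out residual at $x_i$; see \eqref{eq:loo}. Balanced one-hot labels have $\|Y\|^2=n/k$, so Part (a) gives the rate $\sqrt{n(n+d)/(kp)}$ up to logarithms. This is of order $\sqrt{p^*/p}$ when $n=O(d)$ or $k\asymp n$.
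\end{remark}

\begin{remark}
The term $nd/k$ is necessary for every attack at finite precision, up to logarithms. Suppose that the inputs are independent and uniform, and that the attacker sees $W$ and a copy $\tilde\Theta$ of the weights with $b$ bits per entry. By independence, $\sum_i I(x_i;\tilde\Theta\mid W)\le bkp\log2$. The points whose correlation with one of $n$ guesses is at least $1/2$ in absolute value have measure at most $2ne^{-d/8}$. By Fano's inequality, the expected fraction of inputs that are guessed this well is at most
$$\frac{(1+bkp/n)\log 2}{d/8-\log(2n)} .$$
This tends to zero if $d\to\infty$ and $bkp\ll nd$. The perturbation term in Theorem \ref{thm:moment}(b) is already negligible for $b=O(\log d)$.
\end{remark}

\subsection{ReLU Features, Exact Recovery}

\begin{theorem}[\textbf{Exact Reconstruction for ReLU}]\label{thm:relu}
Let $\sigma(t)=\max\{t,0\}$ and $2\le k\le n$. Let the inputs be independent, uniform on $\Sd$, and independent of $W$. If $Cp^*\log d\le p\le d^\alpha$, then with probability at least $1-Cd^{-2}$ over $(W,X)$ the following holds: for almost every $A$, every consistent $\hat X$ satisfies $\hat X\simeq X$.
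\end{theorem}

The three theorems of this section are proved in Section \ref{sec:proofstable}.

\section{Reconstruction in Three Regimes}\label{sec:proofmain}

For fixed $W$, consider the map $\Psi(X,A)=\Phi(X)A$ on $(\Sd)^n\times\R^{n\times k}$, a manifold of dimension $D=n(d+k)$. A tangent vector $(V,B)$ consists of vectors $v_i\perp x_i$ and $b_i\in\R^k$. With $t_{ji}=\ip{w_j}{x_i}$, it lies in the kernel of $d\Psi$ exactly when
\begin{equ}\label{eq:jac}
\end{equ}
\begin{equation}\label{eq:ker}
\sum_{i=1}^n\Big(\sigma(t_{ji})\,b_i+\sigma'(t_{ji})\ip{w_j}{v_i}\,a_i\Big)=0\qquad\text{for all }j\in[p].
\end{equation}
The main step is to show that $p^*$ features make this kernel trivial.

We use two standard facts. First, a matrix that depends analytically on a point of a connected manifold attains its maximal rank on an open set of full measure. Second, as a consequence, the values of $N$ linearly independent analytic functions at almost every list of $p$ points form a matrix of rank $\min\{N,p\}$.

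\begin{proof}[Proof of Theorem \ref{thm:main}]
We first take $p=p^*$ and find one $(W,X,A)$ at which $d\Psi$ is injective.

Under (i), take pairwise non-parallel $x_i$. Split $[n]$ into $k$ groups of size $n/k$, and let $a_i$ be the $r$-th standard basis vector when $i$ is in group $r$. Then \eqref{eq:ker} splits into $k$ scalar systems in disjoint sets of unknowns. System $r$ involves the $r$-th coordinates of all the $b_i$, and the $v_i$ of group $r$. It says that a combination of $n+nd/k=p$ analytic functions vanishes at $w_1,\dots,w_p$. These functions are independent by Lemma \ref{lem:indep}(a). Hence, for almost every $W$, all $k$ systems have only the zero solution.

For (ii) and (iii), choose $A$ so that any $k$ of its rows are independent. To feature $n+r$, for $1\le r\le\lceil nd/k\rceil$, assign the cyclic interval
$$S_{n+r}=\{(r-1)k+1,\dots,rk\}\pmod n .$$
Each interval has $k$ distinct elements, and each $i\in[n]$ lies in at least $d$ of them.

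Under (ii), also put $S_j=\{j\}$ for $j\le n$, and take
$$x_i=2^{-1/2}\big(\cos(2\pi i/n),\ \sin(2\pi i/n),\ 1,\ 0,\dots,0\big).$$
A line can cut any arc from a circle. Thus the set of $w_j$ with $t_{ji}>0$ for $i\in S_j$ and $t_{ji}<0$ for $i\notin S_j$ is nonempty and open. Choose the $w_j$ in these sets so that any $d+1$ of them are independent. Replace $W$ by $sW$, divide \eqref{eq:ker} by $s$, and let $s\to\infty$. The limiting system is
$$\sum_{i\in S_j}\big(t_{ji}\,b_i+\ip{w_j}{v_i}\,a_i\big)=0,\qquad j\in[p].$$
Equation $j=i\le n$ gives $b_i=\beta_ia_i$ for a scalar $\beta_i$. Put $u_i=\beta_ix_i+v_i$. The system becomes $\sum_{i\in S_j}\ip{w_j}{u_i}a_i=0$, so $\ip{w_j}{u_i}=0$ whenever $i\in S_j$. Each $u_i$ is thus orthogonal to $d+1$ independent vectors. Therefore $u_i=0$, and so $v_i=0$ and $b_i=0$. Injectivity is an open condition, so it holds for all large $s$.

Under (iii), choose $(W,X)$ so that the $pn$ numbers $t_{ji}$ are linearly independent over $\mathbb Q$, and so that each $x_i$ together with any $d$ of the $w_j$ spans $\R^{d+1}$. Almost every choice has these properties. For $s>0$, replacing $W$ by $sW$ and $v_i$ by $v_i/s$ turns \eqref{eq:ker} into
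\begin{equation}\label{eq:free}
\sum_{i=1}^n\big(q_{ji}\,b_i+q'_{ji}\ip{w_j}{v_i}\,a_i\big)=0,\qquad j\in[p],
\end{equation}
with $(q_{ji},q'_{ji})=(\sigma(st_{ji}),\sigma'(st_{ji}))$.

Suppose that this system has a nonzero solution for every $s>0$. Each of its maximal minors is a rational function of the $pn$ quantities $e^{\omega st_{ji}}$. By rational independence, distinct monomials in these quantities are exponentials in $s$ with distinct exponents, and so are linearly independent. The numerator of each minor is therefore the zero polynomial. It follows that \eqref{eq:free} has a nonzero solution for every choice of the pairs $(q_{ji},q'_{ji})$ from the curve $\Gamma=\{(\sigma(t),\sigma'(t)):t\in\R\}$. By continuity, the same holds for pairs from its closure $\overline\Gamma$.

The set $\overline\Gamma$ contains $(\inf\sigma,0)$ and $(\sup\sigma,0)$. This is clear if the extremum is attained. Otherwise $\omega$ is real and the extremum is a limit at $\pm\infty$, where the derivative of a bounded rational function of $e^{\omega t}$ tends to zero. Call the two extreme values $\theta_1$ and $\theta_2$, with $\theta_1\ne0$. For $j\le n$, choose the pair $(\theta_1,0)$ if $i\ge j$ and $(\theta_2,0)$ if $i<j$. The matrix $(q_{ji})_{j,i\le n}$ has determinant $\theta_1(\theta_1-\theta_2)^{n-1}\neq0$, which forces $B=0$. For $j>n$, choose pairs with $q'_{ji}\ne0$ exactly when $i\in S_j$. Then $\ip{w_j}{v_i}=0$ for $i\in S_j$. Together with $v_i\perp x_i$, this forces $V=0$, a contradiction.

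In all three cases we conclude, by analyticity, that $d\Psi$ is injective for almost every $(W,X,A)$ when $p=p^*$.

For Part (c), let $Z$ be the set of $(X,A)$ where $d\Psi$ is not injective. It is a null set for almost every $W$. By the area formula \cite{evans}, $\Psi(Z)$ has $D$-dimensional Hausdorff measure zero. Near each point outside $Z$, the map $\Psi$ is bi-Lipschitz onto its image. Hence $\Psi^{-1}(\Psi(Z))$ is a null set. For almost every $(X,A)$, the entire fiber of $\Psi$ through $(X,A)$ therefore avoids $Z$. Such a fiber is discrete, and so it is countable.

For Part (b), we may assume that the $x_i$ are pairwise non-parallel and that all $a_i\ne0$. By the previous paragraph, the first $p^*$ rows of $\Theta$ leave countably many pairs $(\hat X,\hat A)$. For each pair with $\hat X\not\simeq X$, the analytic function
$$w\mapsto\sum_ia_i\sigma(\ip w{x_i})-\sum_j\hat a_j\sigma(\ip w{\hat x_j})$$
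is not identically zero, by Lemma \ref{lem:indep}(b). Almost every $w_{p^*+1}$ avoids the zero sets of all these functions, and so excludes all these pairs. Here and in Part (c), Fubini's theorem applies because the exceptional sets are projections of locally closed sets, and hence are $\sigma$-compact.

For Part (a), Lemma \ref{lem:indep}(a) shows that $\Phi$ has rank $\min\{p,n\}$ almost everywhere. If $p\le n$, then every $\hat X$ near $X$ is consistent. Suppose that $n<p<p^*$, so that $pk<D$. Let $r$ be the maximal rank of $d\Psi$ over all $(W,X,A)$, and let $r_i\ge r$ be the maximal rank of the derivative of $(X,A)\mapsto(\Psi(X,A),x_i)$. By symmetry, $r_i$ does not depend on $i$. If $r_i=r$, then almost everywhere each solution of \eqref{eq:ker} has $V=0$. It then has $\Phi B=0$ and $B=0$, which contradicts $pk<D$. Thus $r_i>r$ for all $i$. By the constant rank theorem, near almost every point the fiber of $\Psi$ is a manifold that has a tangent vector with $v_i\ne0$. This gives the required curve.
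\end{proof}

\section{Proofs of the Theorems from Section \ref{sec:stable}}\label{sec:proofstable}

We regard each column of $\Phi$ as a function of $w$, sampled at the independent points $w_j$. For such functions, write $f(W)=(f(w_j))_{j\in[p]}$ and
$$\ip f{\tilde f}_\gamma=\E f(w)\tilde f(w),\qquad \ip f{\tilde f}_W=\frac1p\sum_{j=1}^pf(w_j)\tilde f(w_j).$$
For a function $h$ on $\R$, put $h_z(w)=h(\ip wz)$.

Let $\mathcal T$ consist of the even and odd parts of $\sigma(t)-\mu_0-\mu_1t$, omitting a part that is identically zero. The set $\mathcal T$ is nonempty, and its members are Lipschitz and are not polynomials. For $S\subset[n]$, let $\F_S$ be the space of functions
\begin{equation}\label{eq:F}
f(w)=\beta_0+\ip wu+\sum_{\tau\in\mathcal T}\Big(\sum_{i\in[n]}\beta_i^\tau\,\tau(\ip w{x_i})+\sum_{i\in S}\tau'(\ip w{x_i})\ip w{v_i^\tau}\Big),\qquad v_i^\tau\perp x_i .
\end{equation}
Put $\F=\F_\emptyset$. This space contains $\sigma_{x_i}$ and $\sigma_{-x_i}$ for all $i$.

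Let $\delta=\sqrt{(n+d)(\log d)/p}$ and $\bar K=\E K$. We work on the event that Lemma \ref{lem:cond} holds for $S=\emptyset$ and for all singletons, and that $\|W\|\le3\sqrt p$. This event has probability at least $1-Cd^{-2}$. On it,
\begin{equation}\label{eq:K}
cI\preceq\tfrac12\bar K\preceq K\preceq\tfrac32\bar K,\qquad \sup_{z\in\Sd}\|\varphi(z)\|\le C\sqrt p .
\end{equation}
Moreover, $f(W)$ determines the coefficients $\beta_i^\tau$ of any $f\in\F$. In particular,
\begin{equation}\label{eq:miss}
\Phi\beta\in\operatorname{span}\{\varphi(\pm x_l):l\ne i\}\quad\Longrightarrow\quad\beta_i=0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:span}]
The subspace $U=\{f(W):f\in\F\}$ contains $\range\Phi$, so it suffices to bound $\dist(\varphi(z),U)$ from below.

First suppose that $r=\|z-x\|\le\epsilon$ for some $x\in\{\pm x_i\}$, where $\epsilon\le1$ is chosen below. Write $z-x=v-\frac{r^2}2x$, so that $v\perp x$ and $\|v\|\ge r/2$. The function $\sigma'(\ip wx)\ip wv$ belongs to $\F_{\{i\}}$, with $v_i^\tau=\pm v$. By Lemma \ref{lem:cond},
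$$\dist\big(\sigma'(Wx)\circ Wv,\ U\big)\ge c_0\sqrt p\,\|v\|$$
for a constant $c_0>0$. Since $\varphi(x)\in U$, Lemma \ref{lem:lin} with $\eta=c_0/8$ gives
$$\dist(\varphi(z),U)\ge\sqrt p\,\Big(\frac{c_0r}2-\frac{c_0r}8-Cr^2\Big)\ge\frac{c_0}4\sqrt p\,r,$$
provided that $\epsilon$ is a small enough constant.

Now suppose that $\min_i\rho(z,x_i)>\epsilon$, so that $|\ip{x_i}z|\le1-\epsilon^2/2$ for all $i$. Let $f(W)$ be the projection of $\varphi(z)$ onto $U$. By \eqref{eq:K} and Lemma \ref{lem:cond}, there is a constant $C_1$ that bounds $\|f\|_\gamma$ and all $|\beta_i^\tau|$. Choose $L>2m$ with $\mu_L\neq0$ and
$$8C_1(1-\epsilon^2/2)^{L-2m}\le\tfrac14 .$$

There is a function $\psi\in C_c^\infty(\R)$ that is orthogonal in $L^2(\gamma)$ to all polynomials of degree less than $L$ and satisfies
$$\ip\psi\sigma_\gamma=1,\qquad \|\psi-H_L/\mu_L\|_\gamma\le1/\|\sigma\|_\gamma .$$
Indeed, $H_L/\mu_L$ satisfies these finitely many linear constraints, and a dense subspace meets a closed affine subspace of finite codimension in a dense subset. By \eqref{eq:hermite} and the Cauchy--Schwarz inequality, $|\ip{\tau_x}{\psi_z}_\gamma|\le2|\ip xz|^L$ for $\tau\in\mathcal T$. Hence \eqref{eq:coh} gives
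$$|\ip f{\psi_z}_\gamma|\le4C_1\sum_i|\ip{x_i}z|^L\le\tfrac14 .$$

Apply Lemma \ref{lem:dev} to $\psi$, and also to the bounded Lipschitz function $\sigma\psi$ paired with $1\in\F$. If the constant in the lower bound on $p$ is large enough, then
$$\ip{\sigma_z-f}{\psi_z}_W\ge1-\tfrac14-C\delta\ge\tfrac12 .$$
Thus $\dist(\varphi(z),U)\ge\sqrt p/(2\|\psi\|_\infty)$. Since $\rho\le\sqrt2$, this proves \eqref{eq:span}.

In Part (a), the two ranges are equal because $\Phi$ has rank $n$. By \eqref{eq:span}, each $\hat x_j$ is one of the $\pm x_i$. By \eqref{eq:miss}, no index $i$ is missed, so $\hat X\simeq X$. If $\mathcal T$ has two members, then $\varphi(-x_i)=\Phi\beta$ would force both $\beta_i=1$ and $\beta_i=-1$. The signs therefore agree in that case.

In Part (b), the set contains each $x_i$ because $(I-P)\varphi(x_i)=0$. Each of its points satisfies $\|(I-P)\varphi(z)\|\le2\eta\|\varphi(z)\|\le C\eta\sqrt p$, and \eqref{eq:span} applies.
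\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
Both $\|h\|_\infty$ and the Lipschitz constant of $h$ are at most $\Lambda=C(\log d)^\ell$. The Gaussian tail bound gives $\|\sigma\|_\gamma\|h-H_\ell/\mu_\ell\|_\gamma\le d^{-2\alpha}$. By \eqref{eq:hermite},
$$\big|\ip{\sigma_{x_i}}{h_z}_\gamma-\ip{x_i}z^\ell\big|\le d^{-2\alpha}.$$
Define $\zeta(z)\in\R^n$ by $\zeta_i(z)=\ip{\sigma_{x_i}}{h_z}_W-\ip{\sigma_{x_i}}{h_z}_\gamma$. Lemma \ref{lem:dev} gives
\begin{equation}\label{eq:zeta}
\sup_z\|\bar K^{-1/2}\zeta(z)\|\le C\Lambda\delta .
\end{equation}
The pair $(X,A)$ is admissible in \eqref{eq:est}. Since $\sqrt n\,d^{-2\alpha}\le1/p$, its objective value is at most
$$\Delta:=\sup_z\|A^T\zeta(z)\|+\frac{\|A\|}p+\frac{\Lambda\|E\|}{\sqrt p}.$$
The minimizer does at least as well, and $d^{-\alpha}\max_i\|a_i\|\le\Delta$. Lemma \ref{lem:match}, applied with $2\Delta$, yields
$$\|a_i\|\min_j\rho(\hat x_j,x_i)\le C\Delta\qquad\text{for all }i .$$
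It remains to bound $\Delta$.

For Part (a), \eqref{eq:K} gives $c\|A\|\le\|\bar K^{1/2}A\|\le\sqrt{2/p}\,\|\Theta\|$. The claim now follows from \eqref{eq:zeta}.

For Part (b), put $M=(K+\lambda I)^{-1}$. By \eqref{eq:K}, $M\preceq2\bar K^{-1}\preceq CI$. In particular, $\|\Theta\|=\sqrt p\,\|K^{1/2}MY\|\le C\sqrt p\,\|Y\|$ for any labels. Write $Y=Y_0+G$, where $G$ is the noise. For $\beta\in\R^n$ and a unit vector $u\in\R^k$,
$$\beta^TY_0u=\E\Big[\ip{\chi(w)}u\sum_i\beta_i\sigma_{x_i}(w)\Big]\le\|\bar K^{1/2}\beta\| .$$
Thus $\|M^{1/2}Y_0\|\le\sqrt2$. Together with \eqref{eq:zeta}, this gives
$$\|Y_0^TM\zeta(z)\|\le C\Lambda\delta,\qquad\|M\zeta(z)\|\le C\Lambda\delta\qquad\text{for all }z .$$

We bound $G^TM\zeta(z)$ in two ways, conditionally on $W$ and $X$. First, $\|G\|\le C\sqrt{n(\log d)/k}$ with probability at least $1-d^{-2}$. This also gives $\|A\|/p\le C\sqrt{(\log d)/p}$.

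Second, for fixed $z$ the vector $G^TM\zeta(z)$ is Gaussian with covariance $\|M\zeta(z)\|^2I/k$. Its norm exceeds $\|M\zeta(z)\|(1+s/\sqrt k)$ with probability at most $e^{-s^2/2}$. Take $s=C\sqrt{d\log d}$ and a union bound over a $p^{-2}$-net of $\Sd$ with at most $(3p^2)^{d+1}$ points. Each coordinate of $\zeta$ is $C\Lambda$-Lipschitz, so passing from the net to the sphere costs at most $C\|G\|\Lambda\sqrt n\,p^{-2}\le C\Lambda\delta$.

Taking the better of the two bounds, we obtain
$$\sup_z\|A^T\zeta(z)\|\le C\Lambda\delta\sqrt{\log d}\,\Big(1+\sqrt{\min\{n,d\}/k}\Big).$$
Since $k\le n$, we have $(n+d)(1+\min\{n,d\}/k)\le n+3nd/k\le3p^*$. This proves the error bound.

Finally, let $f^{(i)}$ be the ridge predictor trained without sample $i$. The block inverse formula and \eqref{eq:K} give
\begin{equation}\label{eq:loo}
a_i=M_{ii}\big(y_i-f^{(i)}(x_i)\big),\qquad M_{ii}\ge(K_{ii}+\lambda)^{-1}\ge c .
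\end{equation}
Given $W$, $X$ and the other labels, the residual is Gaussian with covariance $I/k$. Bounding its density shows that its norm is at most $t$ with probability at most $(\sqrt e\,t)^k$. Take $t=e^{-3/2}$. If $k\ge(\alpha+2)\log d$, the union bound over $i$ costs $ne^{-k}\le d^{-2}$.
\end{proof}

The last proof compares tangent spaces, as is done for tensor decompositions in \cite{co}. One output is held in reserve, and this lets the tangent space determine $\range\Phi$.

\begin{proof}[Proof of Theorem \ref{thm:relu}]
Split $[n]$ into $k-1$ groups of size at most $\lceil n/(k-1)\rceil\le3n/k$. Call $(W,X)$ \emph{good} if all $t_{ji}$ are nonzero, \eqref{eq:span} and \eqref{eq:miss} hold, and the conclusion of Lemma \ref{lem:cond} holds for each group. This has probability at least $1-Cd^{-2}$.

Fix a good pair, and consider only the first $k-1$ coordinates of \eqref{eq:ker}. Suppose that $a_i$ is the $r$-th standard basis vector for each $i$ in group $r$. Then these equations split into $k-1$ scalar systems. By Lemma \ref{lem:cond}, they force $V$ and the first $k-1$ columns of $B$ to vanish. The minors of the system are polynomials in $A$, so the same conclusion holds for almost every $A$. For such $A$, the derivative $d\Psi$ is injective, and
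\begin{equation}\label{eq:core}
u\,e_k^T\in\range d\Psi\quad\Longrightarrow\quad u\in\range\Phi ,
\end{equation}
where $e_k$ is the last standard basis vector of $\R^k$.

For fixed $W$, the image $\mathcal M$ of $\Psi$ is a semialgebraic set of dimension at most $D$. Such a set is a finite disjoint union of smooth semialgebraic submanifolds, and the frontier $\overline S\setminus S$ of each piece $S$ has smaller dimension than $S$ \cite[Chapter 2]{bcr}. Hence there is a semialgebraic set $\mathcal M_0$ of dimension less than $D$ such that $\mathcal M$ is a $D$-dimensional submanifold near each point of $\mathcal M\setminus\mathcal M_0$. The points $(X,A)$ at which $\Psi$ is a smooth immersion and $\Psi(X,A)\in\mathcal M_0$ form a null set. Therefore, for almost every good pair and almost every $A$, the set $\mathcal M$ is a manifold near $\Theta$ with tangent space $\range d\Psi$. We may also assume that all $a_i\ne0$.

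Let $\Theta=\Phi(\hat X)\hat A$. For each $j$, the line $s\mapsto\Theta+s\,\varphi(\hat x_j)e_k^T$ lies in $\mathcal M$, because it is obtained by changing one entry of $\hat A$. Its direction is therefore tangent to $\mathcal M$, and \eqref{eq:core} gives $\varphi(\hat x_j)\in\range\Phi$. By \eqref{eq:span}, $\hat x_j$ is one of the $\pm x_i$. Applying \eqref{eq:miss} to the columns of $A$ shows that no index $i$ is missed. Thus $\hat X\simeq X$.
\end{proof}

\section{Discussion}

A random feature model fits its labels with $n$ features and reveals its inputs with about $nd/k$ more. When $k$ is comparable to $d$ or larger, the two widths have the same order. Keeping an interpolating model far below $nd$ features then does not hide its training set.

Several questions remain. We give no polynomial time algorithm for the searches in our theorems. The exact statements for $k<n$ hold for almost every label matrix, so they do not cover exactly one-hot labels. Those labels are covered by Theorem \ref{thm:moment}(a), whose width has an additional term $n^2/k$ that matters when $n\gg\max\{d,k\}$. The error bound of that theorem does not vanish with $E$, and we have proved Lipschitz stability only for the span. Finally, Theorem \ref{thm:main}(a) rules out exact recovery with unknown labels. It does not show that the term $n$ in $p^*$ is necessary for approximate recovery by an attacker with prior knowledge of the labels.

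\appendix
\section{Key Lemmata}

The first lemma is used for Theorem \ref{thm:main}. It is a form of the classical linear independence of ridge functions.

\begin{lemma}[Independence]\label{lem:indep}
Let $\sigma$ be real analytic and not a polynomial, and let $x_1,\dots,x_n\in\Sd$ be pairwise non-parallel.
\begin{itemize}
\item[(a)] If $v_i\perp x_i$ and $\sum_i\big(\beta_i\sigma(\ip w{x_i})+\sigma'(\ip w{x_i})\ip w{v_i}\big)=0$ for all $w$, then all $\beta_i$ and $v_i$ vanish.
\item[(b)] If all $a_i\ne0$, $\hat X\in(\Sd)^n$, and $\sum_ia_i\sigma(\ip w{x_i})=\sum_j\hat a_j\sigma(\ip w{\hat x_j})$ for all $w$, then $\hat X\simeq X$.
\end{itemize}
\end{lemma}

The other lemmata hold under Assumption \ref{as:lip} and use the notation of Section \ref{sec:proofstable}. The next one combines a Hermite lower bound, as in \cite{oymak}, with matrix concentration over the independent features, which is how \cite{chen} bounds the condition number of Fourier feature matrices. Here the derivatives of the features are included.

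\begin{lemma}[Conditioning]\label{lem:cond}
Fix $S\subset[n]$. Every $f\in\F_S$, written as in \eqref{eq:F}, satisfies
$$\|f\|_\gamma^2\ge c\Big(\beta_0^2+\|u\|^2+\sum_{\tau,i}(\beta_i^\tau)^2+\sum_{\tau,\,i\in S}\|v_i^\tau\|^2\Big).$$
If $p\ge C(n+d+d|S|)\log d$, then with probability at least $1-d^{-\alpha-2}$,
$$\tfrac12\|f\|_\gamma^2\le\|f\|_W^2\le\tfrac32\|f\|_\gamma^2\qquad\text{for all }f\in\F_S .$$
\end{lemma}

\begin{lemma}[Uniform Deviation]\label{lem:dev}
Let $h:\R\to\R$ be $\Lambda$-Lipschitz and bounded by $\Lambda$, and let $p\ge C(n+d)\log d$. With probability at least $1-Cd^{-2}$,
$$|\ip f{h_z}_W-\ip f{h_z}_\gamma|\le C\Lambda\delta\,\|f\|_\gamma\qquad\text{for all }f\in\F\text{ and }z\in\Sd .$$
\end{lemma}

\begin{lemma}[Linearization]\label{lem:lin}
For each $\eta>0$ there are $\epsilon>0$ and $d_0$, depending only on $\eta$, $\sigma$ and $\alpha$, with the following property. If $d\ge d_0$ and $p\ge d\log d$, then with probability at least $1-d^{-2}$,
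$$\|\varphi(z)-\varphi(x)-\sigma'(Wx)\circ W(z-x)\|\le\eta\sqrt p\,\|z-x\|$$
for all $x\in\{\pm x_1,\dots,\pm x_n\}$ and all $z$ with $\|z-x\|\le\epsilon$.
\end{lemma}

The last lemma is a vector-valued analogue of the perturbation bounds for nearly orthogonal tensors in \cite{auddy}.

\begin{lemma}[Matching]\label{lem:match}
Let $\ell\ge3m$, and let both $X$ and $\hat X$ satisfy \eqref{eq:coh}. Put $T(z)=\sum_i\ip{x_i}z^\ell a_i$ and $\hat T(z)=\sum_j\ip{\hat x_j}z^\ell\hat a_j$. Suppose that
$$\sup_{z\in\Sd}\|T(z)-\hat T(z)\|\le\Delta\qquad\text{and}\qquad d^{-\alpha}\max_i\|a_i\|\le\Delta .$$
Then $\|a_i\|\min_j\rho(\hat x_j,x_i)\le C_\ell\Delta$ for all $i$, where $C_\ell$ depends only on $\ell$.
\end{lemma}

\section{Proofs of the Lemmata}

\begin{proof}[Proof of Lemma \ref{lem:indep}]
Choose $L\ge2n$ with $\sigma^{(L)}(0)\ne0$, and take the part of each identity that is homogeneous of degree $L$ in $w$. The functions $x\mapsto\ip wx^L$ span the homogeneous polynomials of degree $L$. For every such polynomial $q$, we therefore obtain in Parts (a) and (b), respectively,
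$$\sum_i\big(\beta_iq(x_i)+\partial_{v_i}q(x_i)\big)=0\qquad\text{and}\qquad\sum_ia_iq(x_i)=\sum_j\hat a_jq(\hat x_j).$$

For Part (a), fix $i$. There is a product $q_0$ of $L-1$ linear forms that equals $1$ at $x_i$ and vanishes to second order at each other $x_l$. Taking $q=q_0\ip{v_i}\cdot$ gives $\|v_i\|^2=0$. Taking $q=q_0\ip{x_i}\cdot$ then gives $\beta_i=0$.

For Part (b), suppose that $x_i$ is parallel to no $\hat x_j$. A product of $L$ linear forms can then equal $1$ at $x_i$ and vanish at the other $2n-1$ points. This gives $a_i=0$, a contradiction. Thus each $x_i$ is parallel to some $\hat x_j$, and counting gives $\hat X\simeq X$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cond}]
The affine part of \eqref{eq:F} is orthogonal to the rest, which has only Hermite degrees of at least two. The terms belonging to different $\tau$ have opposite parity in $w$, so they are orthogonal as well. It suffices to treat one $\tau$. We drop the superscript and set $v_i=0$ for $i\notin S$.

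Choose $L\ge m+2$ for which the Hermite coefficient $\hat\tau_L$ is nonzero. The component of degree $L$ is $\hat\tau_L\sum_iG_i$, where
$$G_i(w)=\beta_iH_L(\ip w{x_i})+H_L'(\ip w{x_i})\ip w{v_i}.$$
Differentiating \eqref{eq:hermite} along the sphere gives $\|G_i\|_\gamma^2=\beta_i^2+L\|v_i\|^2$ and, for $i\neq l$,
$$|\ip{G_i}{G_l}_\gamma|\le|\ip{x_i}{x_l}|^{L-2}\,(|\beta_i|+L\|v_i\|)(|\beta_l|+L\|v_l\|).$$
By \eqref{eq:coh}, the off-diagonal terms sum to at most $d^{-\alpha}\sum_i(|\beta_i|+L\|v_i\|)^2$. For $d\ge C$, this is at most half of the diagonal sum. This proves the first claim.

For the second claim, put $N=n+d+d|S|$. List the basis functions in \eqref{eq:F} in a vector $\xi_0(w)$, using an orthonormal basis of each $x_i^\perp$. The first claim says that $\Sigma=\E\xi_0\xi_0^T\succeq cI$. The isotropic vector $\xi=\Sigma^{-1/2}\xi_0$ therefore satisfies
$$\|\xi(w)\|^2\le C\big(n+\|X^Tw\|^2+(1+|S|)\|w\|^2\big).$$
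In particular, $\E\|\xi\|^4\le CN^2$. Since $\|X\|^2\le1+nd^{-1/4}$, Gaussian concentration shows that $\|\xi(w)\|^2\le CN$ outside a set $\Omega$ of measure at most $2e^{-d^{1/4}/2}$. By the Cauchy--Schwarz inequality, $\|\E\,\xi\xi^T\mathbf 1_\Omega\|\le1/10$.

The matrices $\xi(w_j)\xi(w_j)^T\mathbf 1\{w_j\notin\Omega\}$ are independent and positive semidefinite. They have dimension and norm at most $CN$, and their mean has spectrum in $[9/10,1]$. By the matrix Chernoff inequality \cite[Theorem 1.1]{tropp}, their average has spectrum in $[1/2,3/2]$ except with probability $CNe^{-cp/N}$. Some $w_j$ lies in $\Omega$ with probability at most $2pe^{-d^{1/4}/2}$. Since $N\le p\le d^\alpha$, these two probabilities sum to at most $d^{-\alpha-2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dev}]
We may take $\Lambda=1$ and $\|f\|_\gamma=1$. Each empirical average then has variance at most $1/p$. Let $t\ge\sqrt{8/p}$. By symmetrization for probabilities \cite[Lemma 2.3.7]{vw}, the probability that the deviation exceeds $t$ for some $(f,z)$ is at most
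$$4\,\mathbb P\Big(\sup_{f,z}\Big|\frac1p\sum_j\varepsilon_jf(w_j)h_z(w_j)\Big|>\frac t4\Big),$$
where the $\varepsilon_j$ are independent random signs.

Condition on a matrix $W$ for which Lemma \ref{lem:cond} holds with $S=\emptyset$ and $\|W\|\le3\sqrt p$. For fixed $(f,z)$, Hoeffding's inequality shows that the signed average exceeds $s$ in absolute value with probability at most $2e^{-ps^2/3}$. Take a $1/2$-net of the unit sphere of $\F$, with at most $5^{2n+d+2}$ points, and a $1/p$-net of $\Sd$, with at most $(3p)^{d+1}$ points. With probability at least $1-e^{-d}$, the maximum over the two nets is at most $C\delta$. Passing to all $f$ costs a factor of $2$. Passing to all $z$ costs at most $\|f\|_W\|W\|p^{-3/2}\le C/p$. Taking $t=C\delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
Let $L$ be the Lipschitz constant of $\sigma$. At points $t$ where $\sigma$ is differentiable, define
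$$R_s(t)=\sup_{0<|u|\le s}\Big|\frac{\sigma(t+u)-\sigma(t)}u-\sigma'(t)\Big|\le2L .$$
This tends to zero almost everywhere as $s\to0$. Given $\theta\in(0,1/10)$, choose $s$ such that $\gamma\{R_s>\theta\}\le\theta$.

For large $d$, the following three statements hold together with probability at least $1-d^{-2}$. First, $\|W\|\le3\sqrt p$. Second, by Hoeffding's inequality, for each $x\in\{\pm x_i\}$ at most $2\theta p$ rows have $R_s(\ip{w_j}x)>\theta$. Third, every submatrix $W_J$ with at most $3\theta p$ rows satisfies
$$\|W_J\|^2\le C\big(d+\theta p\log(1/\theta)\big).$$
The third statement follows from a union bound over $J$ and the inequality
$$\mathbb P\big(\|W_J\|>\sqrt{|J|}+\sqrt{d+1}+t\big)\le e^{-t^2/2}.$$

Let $r=\|z-x\|\le\epsilon:=s\sqrt\theta/3$. At most $9pr^2/s^2\le\theta p$ rows have $|\ip{w_j}{z-x}|>s$. Outside a set $J$ of at most $3\theta p$ rows, the remainder in row $j$ is therefore at most $\theta|\ip{w_j}{z-x}|$. On $J$ it is at most $2L|\ip{w_j}{z-x}|$. The squared norm of the remainder is thus at most
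$$\Big(9\theta^2+CL^2\big(d/p+\theta\log(1/\theta)\big)\Big)\,p\,r^2 .$$
Choose $\theta$ small, and then $d_0$ large, so that this is at most $\eta^2pr^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:match}]
Evaluate $T-\hat T$ at the point $\hat x_j$ for which $\|\hat a_j\|$ is largest. By \eqref{eq:coh},
$$(1-d^{-\alpha})\max_j\|\hat a_j\|\le2\max_i\|a_i\|+\Delta,$$
so $d^{-\alpha}\max_j\|\hat a_j\|\le6\Delta$. By the polarization formula, the symmetric $\ell$-linear map associated with $T-\hat T$ has norm at most $e^\ell\Delta$ on unit vectors.

Fix $i$ and put $t_j=\ip{x_i}{\hat x_j}$. Let $v\perp x_i$ be a unit vector with $\ip v{\hat x_j}=(1-t_j^2)^{1/2}$. Evaluate the multilinear map at $m$ copies of $x_i$, at $\ell-m-1\ge m$ copies of $\hat x_j$, and at $v$. Term $i$ of $T$ vanishes. By \eqref{eq:coh}, the other terms of $T$ contribute at most $\Delta$, and the terms of $\hat T$ other than term $j$ contribute at most $6\Delta$. This argument, and the same one with $T$ and $\hat T$ exchanged, give
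\begin{equation}\label{eq:two}
\max\{\|\hat a_j\|,\|a_i\|\}\;|t_j|^m\,(1-t_j^2)^{1/2}\le(e^\ell+7)\Delta .
\end{equation}

If some $|t_j|\ge1/2$, the claim follows from \eqref{eq:two} and $\rho(\hat x_j,x_i)^2\le2(1-t_j^2)$. Otherwise \eqref{eq:two} gives $\|\hat a_j\||t_j|^m\le C_\ell\Delta$ for all $j$. Evaluating $T-\hat T$ at $x_i$, and using $\ell\ge3m$ and \eqref{eq:coh}, we find
$$\|a_i\|\le2\Delta+\sum_j\|\hat a_j\||t_j|^m\,t_j^{2m}\le C_\ell\Delta .$$
The claim follows in this case too, because $\rho\le\sqrt2$.
\end{proof}

\end{document}
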